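# ON THE CONTRACTION PROPERTY OF THE OPERATOR $I-t\nabla f$: A PROOF BY FINITE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a strongly convex function with Lipschitz gradient on a convex set with non-empty interior in a Hilbert space. Janković and Jovanović showed that $I-t\nabla f$, $t>0$, is a contraction exactly when $t<2/L_0$, where $L_0$ is the least Lipschitz constant of $\nabla f$. We prove this by summing one inequality along a row of parallelograms. The proof needs no Baillon–Haddad theorem, no local estimate of the gradient and no separate treatment of boundary points. It also works when the set only has a dense affine hull.

*AMS Subject Classification:* 26B25, 47H09

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $C\subseteq H$ is convex. The function $f\colon C\to\mathbb R$ has an extension to an open set containing $C$ which is differentiable at the points of $C$. We consider three conditions, each required for all $x,y\in C$:

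$$f((1-\lambda)x+\lambda y)\le(1-\lambda)f(x)+\lambda f(y)-(1-\lambda)\lambda r\|x-y\|^2,\quad 0\le\lambda\le1,\tag{1}$$

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\tag{2}$$

$$\|(x-t\nabla f(x))-(y-t\nabla f(y))\|\le q\|x-y\|.\tag{3}$$

Strong convexity means that (1) holds with some $r>0$. When $\nabla f$ is Lipschitz, $L_0$ denotes the least $L$ in (2). Following [1], we write $K(f)$ for the set of all $t>0$ such that (3) holds with some $q\in(0,1)$.

The main result of Janković and Jovanović [1, Theorem 3] is that $K(f)=(0,2/L_0)$ whenever $\operatorname{int}C\ne\emptyset$, $f$ is strongly convex and $\nabla f$ is Lipschitz. The known proofs rest on one of the following two theorems. We state them for comparison and use neither.

**THEOREM A.** *If $\operatorname{int}C\ne\emptyset$ and $f$ is convex and satisfies (2), then*
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\quad x,y\in C.$$

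**THEOREM B.** *If $g$ is continuous on an open convex subset of $H$ and both functions $\frac q2\|\cdot\|^2\pm g$ are convex, then $\nabla g$ exists and is Lipschitz with constant $q$.*

For $C=H$, Theorem A is due to Baillon and Haddad [2]; for open $C$ see [3]. In [1] it is quoted from Vasil'ev's book [4] and applied to $f-r\|\cdot\|^2$.

The shortest route we know in the literature goes through Theorem B, which has elementary proofs by Kryštof and Zajíček [5, Theorem 3.1] and, in a version for differentiable functions, by D. and G. Wachsmuth [6, Lemma 2.1]. This route has three stages.

1. Taylor inequalities are combined to bound the difference of gradients at two points that are close together compared with their distance from the boundary. This takes a sign normalization in [5], and four inequalities and a case distinction in [6].
2. The local bound is carried along a segment by a chain of balls contained in the domain.
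3. To reach all of $C$, one passes from $\operatorname{int}C$ to the boundary by density and continuity.

The proof below replaces these stages by one telescoping sum. It adds up *values* of a function and differentiates only at the end. Every point it uses is a convex combination of four fixed points of $C$, so there are no balls to fit into $C$, and boundary points are treated like all others.

Several ingredients are borrowed. The auxiliary function $g$, the parallelogram law and the division of a segment into equal parts all occur in [6], which adapts an argument of Bauschke and Combettes [7]; the last two also occur in [5]. Inequality (6) below comes from the classical polarization identity, written for finite differences. The contraction constant given by (4) is classical for smooth functions on $\mathbb R^n$ [8]. Our contribution is the summation that leads directly from (6) to the global estimate (8).

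## 2. Determination of the set $K(f)$

**THEOREM 1.** *Suppose $\operatorname{int}C\ne\emptyset$, and let (1) and (2) hold with $r,L\ge0$. Then (3) holds for all $t>0$ and $q>0$ such that*

$$q\ge\max\{1-2tr,\ tL-1\}.\tag{4}$$

*Proof.* Put $g(x)=\frac12\|x\|^2-tf(x)$, so that $\nabla g=I-t\nabla f$. If $z\pm h\in C$, then (1) with $\lambda=\frac12$ and (2) give

$$2r\|h\|^2\le f(z+h)+f(z-h)-2f(z)=\int_0^1\langle\nabla f(z+sh)-\nabla f(z-sh),h\rangle\,ds\le L\|h\|^2 .$$

The same second difference of $\frac12\|\cdot\|^2$ equals $\|h\|^2$. Hence, by (4),

$$|g(z+h)+g(z-h)-2g(z)|\le q\|h\|^2.\tag{5}$$

The diagonals of a parallelogram $p,\ p+u,\ p+u+v,\ p+v$ in $C$ have a common midpoint $z$. Apply (5) to both, with $h=\frac12(u\pm v)$, and subtract. The terms $2g(z)$ cancel, and the parallelogram law gives

$$[g(p+u+v)-g(p+u)]-[g(p+v)-g(p)]\le\frac q2\left(\|u\|^2+\|v\|^2\right).\tag{6}$$

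Now let $x,y\in C$ and $w\in H$. Write $w=\mu(a-b)$ with $a,b\in C$ and $\mu>0$; it suffices to take $b\in\operatorname{int}C$ and $\mu$ large. For an integer $n>\mu$ put $\varepsilon=\mu/n$ and

$$\varphi_n(z)=g(z+\varepsilon(a-z))-g(z+\varepsilon(b-z)),\quad z\in C.$$

By the definition of the derivative,

$$\lim_{n\to\infty}n\varphi_n(z)=\mu\langle\nabla g(z),(a-z)-(b-z)\rangle=\langle\nabla g(z),w\rangle.\tag{7}$$

For $z,z'\in C$, the four points that occur in $\varphi_n(z')-\varphi_n(z)$ lie in $C$. They form the parallelogram with $p=z+\varepsilon(b-z)$, $u=(1-\varepsilon)(z'-z)$ and $v=w/n$. So (6) gives

$$\varphi_n(z')-\varphi_n(z)\le\frac q2\left(\|z'-z\|^2+\frac{\|w\|^2}{n^2}\right).$$

Adding these inequalities over $n$ equal steps from $x$ to $y$, we get

$$\varphi_n(y)-\varphi_n(x)\le\frac q{2n}\left(\|y-x\|^2+\|w\|^2\right).$$

Multiply by $n$ and use (7):

$$\langle\nabla g(y)-\nabla g(x),w\rangle\le\frac q2\left(\|y-x\|^2+\|w\|^2\right).\tag{8}$$

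For $w=(\nabla g(y)-\nabla g(x))/q$ this reads $\|\nabla g(y)-\nabla g(x)\|^2\le q^2\|y-x\|^2$, which is (3). ∎

**THEOREM 2** (Janković and Jovanović). *If $\operatorname{int}C\neq\emptyset$, $f$ is strongly convex and $\nabla f$ is Lipschitz, then*

$$K(f)=\left(0,\frac2{L_0}\right).$$

*Proof.* Take $r>0$ in (1) and $L=L_0$ in (2). The first display of the preceding proof shows that $L_0\ge2r>0$. If $0<t<2/L_0$, the maximum in (4) is less than $1$, so $t\in K(f)$ by Theorem 1.

Conversely, (3) and the triangle inequality give $t\|\nabla f(x)-\nabla f(y)\|\le(1+q)\|x-y\|$. Hence $t\in K(f)$ implies $tL_0\le1+q<2$. ∎

**NOTE 1.** Theorems 1 and 2 remain true if $\operatorname{int}C\ne\emptyset$ is weakened to the assumption that $\operatorname{aff}C$ is dense in $H$. Indeed, the interior served only to write $w$ as $\mu(a-b)$. Since $C-C$ is convex and symmetric, the vectors of this form make up the linear subspace parallel to $\operatorname{aff}C$. So (8) holds for a dense set of vectors $w$, and therefore for all $w\in H$.

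**NOTE 2.** Theorem A is a consequence of Theorem 1. For $L>0$, take $r=0$, $t=2/L$, $q=1$ and square (3). The case $L=0$ is trivial.

**EXAMPLE.** The cone $C$ of non-negative sequences in $H=\ell^2$ has empty interior, but $\operatorname{aff}C=H$. By Note 1, $K(f)=(0,2/L_0)$ for every strongly convex $f$ with Lipschitz gradient on this cone.

Some assumption on $C$ is necessary, as the example in [1] shows. For $f(x_1,x_2)=x_1^2$ on the diagonal of $\mathbb R^2$, the operator $I-t\nabla f$ sends $(s,s)$ to $((1-2t)s,s)$. Thus $K(f)=(0,1)$, while $2/L_0=\sqrt2$.

## 3. Convergence of the gradient method

As in [1, Theorem 4], the contraction property gives convergence of the gradient method. Theorem 1 also supplies the usual rate.

**THEOREM 3.** *Let $C=H$, let (1) and (2) hold with $r>0$, and let $0<t<2/L$. Then $f$ has a unique minimum point $\hat x$. For every $q\in(0,1)$ satisfying (4) and every $x_0\in H$, the iterates $x_{n+1}=x_n-t\nabla f(x_n)$ satisfy*

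$$\|x_n-\hat x\|\le q^n\|x_0-\hat x\|.$$

*Proof.* Such $q$ exist, and by Theorem 1 the operator $I-t\nabla f$ is a contraction of $H$ with constant $q$. Its fixed points are the zeros of $\nabla f$, which by convexity are the minimum points of $f$. Banach's fixed point theorem completes the proof. ∎

## REFERENCES

[1] V. Janković, M. Jovanović, *On conctractibility of the operator $I-t\nabla f$*, Mat. Vesnik **49** (1997), 245–248.

[2] J.-B. Baillon, G. Haddad, *Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones*, Israel J. Math. **26** (1977), 137–150.

[3] P. Pérez-Aros, E. Vilches, *An enhanced Baillon–Haddad theorem for convex functions defined on convex sets*, Appl. Math. Optim. **83** (2021), 2241–2252.

[4] F. P. Vasil'ev, *Numerical Methods for Solving Extremal Problems* (in Russian), Nauka, Moscow, 1980.

[5] V. Kryštof, L. Zajíček, *Functions on a convex set which are both $\omega$-semiconvex and $\omega$-semiconcave*, J. Convex Anal. **29** (2022), 837–856; arXiv:2103.00524.

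[6] D. Wachsmuth, G. Wachsmuth, *A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces*, arXiv:2204.00282 (2022).

[7] H. H. Bauschke, P. L. Combettes, *The Baillon–Haddad theorem revisited*, J. Convex Anal. **17** (2010), 781–787.

[8] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.
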